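\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mS}{\mathbb{S}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{Lower bounds for all semidefinite relaxations of homogeneous
polynomial optimization on the unit sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every semidefinite relaxation of size $N$ for minimizing forms
of degree $d\ge 4$ on the unit sphere of $\mR^n$, $n\ge 34$, has worst-case
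relative error at least $n^{-C}N^{-16/(n-33)}$. Here $C$ is an absolute
constant, and the constraints of the relaxation may be arbitrary as long as
they do not depend on the objective. Lasserre's hierarchy attains the error
$O(N^{-4/n})$. Hence no semidefinite hierarchy converges faster than
polynomially in its size, even in fixed dimension, and Lasserre's hierarchy is
optimal up to a constant factor in the exponent. Polynomial lower bounds also
follow for cubic forms and for the set of separable quantum states.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{P}
\left\{\begin{array}{rl}
\min & f(x)\\
\mathit{s.t.} & x\in\mS^{n-1}:=\{x\in\mR^n:\|x\|=1\},
\end{array}\right.
\end{equation}
where $f$ ranges over the space $\mR[x]_{=d}$ of forms of degree $d$. Write
$f_{\min}$ for the optimal value and $\|f\|$ for the maximum of $|f|$ on the
sphere. Special cases include the spectral norm of a symmetric tensor and
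basic questions about quantum entanglement \cite{FF}.

The standard method for \eqref{P} is Lasserre's Moment-SOS hierarchy
\cite{Las01}. Building on Nie's work \cite{Nie14}, Huang \cite{Huang} showed
that it has finite convergence for generic $f$. In general the order at which
it becomes exact is not bounded in terms of $n$ and $d$, so a given order only
yields an approximation. Fang and Fawzi \cite{FF} bounded the relative error
at order $\ell$ by $O(n^2/\ell^2)$. Recently the rate was improved to
$O(\ell^{-4})$ for fixed $n$ and $d$, and this is sharp for the hierarchy
\cite{BGH}. For $n\ge5$ and even $d\ge4$, the expected error for a Gaussian
objective also decays only polynomially \cite{BKS}. In terms of the size $N$
of the semidefinite program, the worst-case error is $O(N^{-4/n})$.

It is natural to ask whether another hierarchy could be much faster.
Scheiderer \cite{Sch} proved that, outside Hilbert's cases, the cone of
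nonnegative forms has no exact semidefinite representation, and Fawzi
\cite{Faw} proved the analogous result for separable states. However, the
absence of an exact representation does not force slow approximation. The
Euclidean ball is not a polyhedron, but it has $\eps$-approximations by linear
programs of size $O(n\log(1/\eps))$ \cite{BTN}. The matrix logarithm has
similarly fast semidefinite approximations \cite{FSP}. Lee, Raghavendra and
Steurer \cite{LRS} proved lower bounds for general semidefinite relaxations
over the Boolean cube, and Harrow, Natarajan and Wu \cite{HNW19} transferred
them to separable states. Those bounds grow with the dimension. They stay
bounded when $n$ is fixed and $\eps\to0$, because the cube is finite. To the
best of our knowledge, it was not known in any dimension that the size must
grow like a power of $1/\eps$.

In this paper we show that, for $d\ge4$ and $n\ge34$, every semidefinite
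relaxation of \eqref{P} of size $N$ has relative error at least
\[
n^{-C}\,N^{-16/(n-33)},
\]
where $C$ is an absolute constant (Theorem \ref{thm:main}). Consequently the
least size needed for accuracy $\eps$ is $(1/\eps)^{\Theta(n)}$. This holds
for fixed $n$ as $\eps\to0$, and also uniformly in $n$ once $\eps$ is below a
fixed power of $1/n$. We deduce that every relaxation is inexact on a set of
objectives whose measure is at least a fixed power of $1/N$. We also obtain
polynomial lower bounds for separable states and for $d=3$.

The hard objectives are $M(Ux)$, where $M$ is a fixed nonnegative quartic that
is not a sum of squares and $U$ is a matrix. A relaxation gives an approximate
positive semidefinite factorization of the kernel $(x,U)\mapsto M(Ux)$. As in
\cite{Sch,Faw}, the contradiction comes from a Taylor expansion near a zero.
There the factors are smooth because they are semialgebraic, which gives no
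useful bound on their derivatives. We instead smooth both factors by averaging
them over product sets on which $Ux$ is constant. Averaging over such sets is
familiar from communication complexity \cite{Raz}, and the smoothing estimate
is of the type known for the Radon transform \cite{Nat}. We then prove that
smooth factorizations do not exist, with an estimate that is independent of
the size of the matrices (Lemma \ref{lem:rigid}).

The result has three limitations. It says nothing for $n\le33$. The exponents
in the upper and lower bounds differ by a factor that tends to $4$. Finally,
it does not cover programs whose constraints depend on $f$, such as those that
add the first order optimality conditions. These can reach high accuracy much
faster \cite{HNW17}.

Section \ref{sec2} collects definitions and known facts. The lower bound and
its consequences are proved in Section \ref{sec3}.

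\section{Preliminaries}\label{sec2}

Let $\cS^N$ be the space of real symmetric $N\times N$ matrices, and let
$\cS^N_+$ be the cone of positive semidefinite (psd) ones. The Frobenius norm
is denoted by $\|\cdot\|_F$. We abbreviate ``sum of squares'' to SOS. A
\emph{spectrahedron of size $N$} is the intersection of $\cS^N_+$ with an
affine subspace of $\cS^N$.

\begin{defn}\label{def}
A \emph{semidefinite relaxation of \eqref{P} of size $N$} consists of a
spectrahedron $\cF$ of size $N$ and a linear map $f\mapsto G_f$ from
$\mR[x]_{=d}$ to $\cS^N$, such that for every $x\in\mS^{n-1}$ there is
$X_x\in\cF$ with $\tr(G_fX_x)=f(x)$ for all $f$. Its \emph{value} at $f$ and
its \emph{error} are, respectively,
\[
v(f):=\inf_{X\in\cF}\tr(G_fX)\le f_{\min},
\qquad
\sup_{f\ne0}\frac{f_{\min}-v(f)}{\|f\|}.
\]
The least size of a relaxation with error at most $\eps$ is denoted by
$N_{n,d}(\eps)$.
\end{defn}

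Several matrix or scalar inequalities can be merged into one block diagonal
constraint, and the number of linear equations is not restricted.

For even $d$, Lasserre's relaxation of order $\ell$ minimizes
$y(\|x\|^{2\ell-d}f)$ over the linear functionals $y$ on $\mR[x]_{=2\ell}$
that are nonnegative on squares and satisfy $y(\|x\|^{2\ell})=1$. It has size
$\binom{n+\ell-1}{n-1}$. The following estimates are used only for the upper
bounds in Corollary \ref{cor:size}.

\begin{prop}[\cite{FF}, Theorem 1; \cite{BGH}]\label{prop:upper}
Let $d$ be even.
\begin{itemize}
\item[(i)] There is a constant $C_d$ such that, if $d\le 2n$ and
$\ell\ge C_dn$, then Lasserre's relaxation of order $\ell$ has error at most
$(C_dn/\ell)^2$.
\item[(ii)] For fixed $n$ and $d$, its error is $O(\ell^{-4})$.
\end{itemize}
\end{prop}

The next lemma is the usual passage from semidefinite lifts to psd
factorizations \cite{FMPTW,GPT}.

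\begin{lemma}\label{lem:dual}
Let $\cF$ be a nonempty spectrahedron of size $N$, let $G\in\cS^N$, and
suppose $v:=\inf_{X\in\cF}\tr(GX)$ is finite. Then there is $Y\in\cS^N_+$ with
$\tr(XY)=\tr(GX)-v$ for all $X\in\cF$.
\end{lemma}

\begin{proof}
Take $X_0\in\cF$ of maximal rank. By convexity, the range of $X_0$ contains
the range of every $X\in\cF$. The program restricted to this subspace is
strictly feasible, so its dual attains the value $v$. Let $Y$ be an optimal
dual slack matrix, extended by zero.
\end{proof}

The conditions on $X_x$ in Definition \ref{def} and on $Y$ in Lemma
\ref{lem:dual} are semialgebraic. By semialgebraic choice, we always take
$X_x$ and $Y$ to be semialgebraic, hence Borel, functions of $x$ and $G$. We
also need a rescaling of the kind used in \cite{BDP,LRS}.

\begin{lemma}\label{lem:scale}
Let $\mathcal X,\mathcal Y\subseteq\cS^N_+$ and $\Delta>0$ satisfy
$\tr(XY)\le\Delta$ for all $X\in\mathcal X$, $Y\in\mathcal Y$. Then there are
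linear maps $X\mapsto X'$ and $Y\mapsto Y'$ such that, for all
$X\in\mathcal X$ and $Y\in\mathcal Y$,
\[
X',Y'\in\cS^N_+,\qquad \tr(X'Y')=\tr(XY),\qquad
\tr X'\le1,\qquad \tr Y'\le\Delta N .
\]
\end{lemma}

\begin{proof}
If the ranges of the matrices in one family span a proper subspace, compress
both families to it. This preserves $\tr(XY)$. After finitely many such steps
both families span the whole space; at the end we pad with zeros. A finite sum
of elements of $\mathcal X$ is now positive definite, so $\mathcal Y$ is
bounded. Let $Y_0\succ0$ maximize the determinant on the closed convex hull of
$\mathcal Y$. Differentiating in the direction $Y-Y_0$ gives
$\tr(Y_0^{-1}Y)\le N$, and we also have $\tr(XY_0)\le\Delta$. Put
$X'=\Delta^{-1}Y_0^{1/2}XY_0^{1/2}$ and $Y'=\Delta Y_0^{-1/2}YY_0^{-1/2}$.
\end{proof}

Finally, we use three classical facts. By Markov's inequality, a polynomial of
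degree at most $L$ that is bounded by $1$ on a cube $[-1,1]^\nu$ has all
partial derivatives of order $i$ bounded by $L^{2i}$ on that cube. This also
holds for vector-valued polynomials. The cone of SOS polynomials of bounded
degree is closed. By Hilbert's theorem, there is a nonnegative quartic form in
four variables that is not SOS.

\section{Main result}\label{sec3}

Fix a nonnegative quartic form $M$ in $r$ variables that is not SOS, and put
$Q:=[-1,1]^r$. Up to the end of the proof of Proposition \ref{prop:core}, the
constants $C_0,C_1,\dots$ and the constants implied by $O(\cdot)$ depend only
on $M$. We first show that $M(s-t)$ has no accurate psd factorization by
matrix polynomials of low degree.

\begin{lemma}\label{lem:rigid}
There is a constant $C_1$ with the following property. Let $k\ge4$, and let
$A,B$ be symmetric matrix polynomials on $\mR^r$ of degree at most $k$, of any
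common size, that are psd on $Q$. Then
\[
\eta:=\max_{s,t\in Q}\big|\tr(A(s)B(t))-M(s-t)\big|\ \ge\ k^{-C_1}.
\]
\end{lemma}

\begin{proof}
We may assume $\eta\le1$. Then $h(s,t):=\tr(A(s)B(t))$ satisfies
$0\le h\le C_0$ on $Q\times Q$.

\medskip\noindent
(1) \emph{Normalization.} Let $\bar B$ be the mean of $B$ over $Q$. Every
$B(t)$ vanishes on $\ker\bar B$, so after compressing $A$ and $B$ we may
assume $\bar B\succ0$. Replace $A$ by $\bar B^{1/2}A\bar B^{1/2}$ and $B$ by
$\bar B^{-1/2}B\bar B^{-1/2}$. This preserves $h$, and the mean of $B$ becomes
$I$. Averaging $h$ over $t$ gives $\tr A(s)\le C_0$ on $Q$.

For a unit vector $e$, the polynomial $e^TB(t)e$ is nonnegative on $Q$ and has
mean $1$. By Markov's inequality, it is at least half of its maximum on a
subcube of side $1/(2rk^2)$. Hence
\[
0\preceq B(t)\preceq\Lambda I\quad(t\in Q),\qquad \Lambda:=2(4rk^2)^r .
\]

\medskip\noindent
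(2) \emph{Replacing $B$ by a smaller sum of squares.} Let $0<\theta<1$, and
let $j$ be the least odd integer with $j\ge k^8\Lambda/\theta$. Define
\[
\psi(\lambda):=\lambda\big(1-(1-\lambda/\Lambda)^j\big).
\]
Since $j$ is odd, $\psi\ge0$ on $\mR$. Thus $\psi=\phi_1^2+\phi_2^2$ for real
polynomials $\phi_1,\phi_2$. On $[0,\Lambda]$ we have
$0\le\lambda-\psi(\lambda)\le\Lambda/j$. The polynomial
\[
u(s,t):=\tr\big(A(s)\,\psi(B(t))\big)
\]
has degree at most $L:=k(j+2)$. By step (1), on $Q\times Q$ it satisfies
\begin{equation}\label{eq:u}
0\le u\le h,\qquad h-u\le C_0\Lambda/j\le C_0\theta k^{-8}.
\end{equation}
Moreover, $u(0,t)=\|g(t)\|_F^2$ for the matrix polynomial
\[
g(t):=\big[\,A(0)^{1/2}\phi_1(B(t))\quad A(0)^{1/2}\phi_2(B(t))\,\big],
\]
which also has degree at most $L$.

\medskip\noindent
(3) \emph{Taylor expansion.} Put $\rho:=\theta L^{-10}$ and suppose that
\begin{equation}\label{eq:small}
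\eta\le\theta\rho^4 .
\end{equation}
Let $P(s,t)$ be the Taylor polynomial of degree $4$ at the origin of
$\rho^{-4}u(\rho s,\rho t)$. The fifth derivatives of $u$ are at most
$C_0L^{10}$ in modulus on $Q\times Q$. So the Taylor remainder is
$O(L^{10}\rho)=O(\theta)$ on $Q\times Q$. We claim the following.
\begin{itemize}
\item[(a)] $-O(\theta)\le P(s,t)\le M(s-t)+O(\theta)$ on $Q\times Q$.
\item[(b)] The coefficients of the quartic part of $P(s,0)$ differ from those
of $M(s)$ by $O(\theta)$.
\item[(c)] On $Q$, the polynomial $P(0,t)$ is within $O(\theta)$ of an SOS
polynomial of degree at most $4$.
\end{itemize}
Claim (a) follows from $0\le u\le h$, from \eqref{eq:small}, and from the
homogeneity of $M$.

For (b), note that $P(s,0)$ and $u(s,0)$ have the same quartic part. The
polynomial $u(s,0)-M(s)$ has degree at most $k$, whatever the value of $j$. By
\eqref{eq:u} and \eqref{eq:small}, it is $O(\theta k^{-8})$ on $Q$. By
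Markov's inequality its fourth derivatives are $O(\theta)$.

For (c), put $\tilde g(t):=\rho^{-2}g(\rho t)$. On $Q$ we have
\[
\|\tilde g(t)\|_F^2=\rho^{-4}u(0,\rho t)\le M(t)+\theta=O(1).
\]
Since $\|g\|_F^2\le C_0$ on $Q$, the third derivatives of $g$ are $O(L^6)$
there. So $\tilde g$ differs from its quadratic Taylor polynomial $g_2$ by
$O(L^6\rho)=O(\theta)$ on $Q$. Hence $P(0,t)=\|g_2(t)\|_F^2+O(\theta)$.

\medskip\noindent
(4) \emph{Conclusion.} Suppose that there are arbitrarily small $\theta$ for
which \eqref{eq:small} holds for some $k,A,B$. By (a), the corresponding
polynomials $P$ are bounded. Along a sequence $\theta\to0$ they converge to a
polynomial $P_*$ of degree at most $4$ with
\[
0\le P_*(s,t)\le M(s-t)\quad\text{on }Q\times Q .
\]
Written in the variables $s-t$ and $t$, the polynomial $P_*$ can therefore
contain only monomials of degree at least $4$ in $s-t$. Thus
$P_*(s,t)=M_*(s-t)$ for a quartic form $M_*$. By (b), $M_*=M$. By (c) and the
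closedness of the SOS cone, $M(t)=P_*(0,t)$ is SOS. This is a contradiction.

So there is $\theta>0$, depending only on $M$, for which \eqref{eq:small}
always fails. That is, $\eta>\theta^5L^{-40}$. For this $\theta$ we have
$L=O(k^{2r+9})$, and the lemma follows.
\end{proof}

The next two lemmas will turn an arbitrary factorization into a polynomial
one. Put $J:=[0,1]$, write $|\xi|:=\max_i|\xi_i|$ for $\xi\in\mR^r$, and let
$\hat A(\xi):=\int A(s)e^{-2\pi i\xi^Ts}\,ds$.

\begin{lemma}\label{lem:osc}
For $0\ne\xi\in\mR^r$, the operator $K_\xi:L^2(J^m)\to L^2(J^{r\times m})$
given by
\[
(K_\xi g)(T):=\int_{J^m}e^{2\pi i\,\xi^TTy}\,g(y)\,dy
\]
has norm at most $|\xi|^{-m/2}$. Hence so does its adjoint,
\[
(K_\xi^*g)(w)=\int_{J^{r\times m}}e^{-2\pi i\,\xi^TWw}\,g(W)\,dW .
\]
\end{lemma}

\begin{proof}
Say $|\xi|=|\xi_1|$. Fix all rows of $T$ except the first row $T_1$. Then
$(K_\xi g)(T)$ is the inverse Fourier transform, evaluated at $\xi_1T_1$, of a
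function with the same modulus as $g$. By Plancherel's theorem, the integral
of $|K_\xi g|^2$ over $T_1\in\mR^m$ equals $|\xi|^{-m}\|g\|_{L^2}^2$. The
other rows range over a set of measure one.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $k\ge1$ and $m=2k+r+1$. Let $A:\mR^r\to\cS^N$ be integrable, with
\[
\int|\xi|^m\|\hat A(\xi)\|_F^2\,d\xi\le E^2 .
\]
Then $A$ agrees almost everywhere with a continuous function, again denoted by
$A$. For every $\delta>0$ there is a symmetric matrix polynomial $A_\delta$ of
degree at most $k$ with
\[
\|A(\delta s)-A_\delta(s)\|_F\le C_2E\,\delta^{k+1/2}\qquad(s\in Q).
\]
\end{lemma}

\begin{proof}
The function $\hat A$ is bounded, and $|\xi|^{2k-m}$ is integrable at
infinity. By the Cauchy--Schwarz inequality, $(1+|\xi|)^k\hat A$ is
integrable. So $A$ has a $C^k$ representative, given by Fourier inversion. Let
$A_\delta$ be the Taylor polynomial of degree $k$ of $A(\delta s)$ at $s=0$.

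For real $\vartheta$, the remainder after degree $k$ in the series of
$e^{i\vartheta}$ has modulus at most
$\min\{|\vartheta|^{k+1}/(k+1)!,\ 2|\vartheta|^k/k!\}$. For
$\vartheta=2\pi\delta\,\xi^Ts$ and $s\in Q$, this is at most
$2e^{2\pi r}\omega(\delta|\xi|)$, where $\omega(a):=\min\{a^{k+1},a^k\}$. We
compute
\[
\int\omega(\delta|\xi|)^2|\xi|^{-m}\,d\xi
=r2^r\int_0^\infty\omega(\delta a)^2a^{-2k-2}\,da
=r2^{r+1}\delta^{2k+1}.
\]
Now apply the Cauchy--Schwarz inequality in the inversion formula.
\end{proof}

We can now bound the accuracy of any factorization of $M(Ux)$ in terms of its
size.

\begin{prop}\label{prop:core}
There is a constant $C_3$ with the following property. Let $k\ge4$ and
$p\ge4k+3r+3$. Let $X(x),Y(U)\in\cS^N_+$ be Borel functions of
$x\in\mS^{p-1}$ and of $U\in\mR^{r\times p}$, $\|U\|_F=1$. If
\[
\big|\tr(X(x)Y(U))-M(Ux)\big|\le\eps\quad\text{for all such $x$ and $U$},
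\]
then $\eps\ge k^{-C_3}N^{-8/(2k-7)}$.
\end{prop}

\begin{proof}
We may assume $\eps\le1$. Put $m:=2k+r+1$ and $R:=m+1$. By setting extra
coordinates to zero, we may also assume $p=4k+3r+3=2m+r+1$.

\medskip\noindent
(1) \emph{Coordinates.} For $y,w\in J^m$, $T,W\in J^{r\times m}$ and
$z,c\in[-R,R]^r$, let
\[
x=(1,y,w,z),\qquad U=[\,-c\ \ -T\ \ -W\ \ I_r\,],
\]
so that $Ux=z-Ty-Ww-c$. Define
\[
\bA(y,w,z):=\|x\|^4X(x/\|x\|),\qquad
\bB(T,W,c):=\|U\|_F^4\,Y(U/\|U\|_F).
\]
Both $\|x\|$ and $\|U\|_F$ are $O(k)$. Hence, for a constant $C_4>0$,
\begin{equation}\label{eq:AB}
\big|\tr(\bA\bB)-M(z-Ty-Ww-c)\big|\le k^{C_4}\eps,
\qquad \tr(\bA\bB)\le k^{C_4}.
\end{equation}
By Lemma \ref{lem:scale}, we may assume in addition that
\[
\|\bA\|_F\le\tr\bA\le1,\qquad \|\bB\|_F\le\tr\bB\le\Gamma:=k^{C_4}N .
\]
Extend $\bA$ and $\bB$ by zero to all $z,c\in\mR^r$.

\medskip\noindent
(2) \emph{Averaging.} For a pair $(T,w)$ and for $s,t\in\mR^r$, put
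\[
A(s):=\int_{J^m}\bA(y,w,s+Ty)\,dy,\qquad
B(t):=\int_{J^{r\times m}}\bB(T,W,t-Ww)\,dW .
\]
These functions are psd and compactly supported, with $\tr A\le1$ and
$\tr B\le\Gamma$. If $s,t\in Q$, then $z=s+Ty$ and $c=t-Ww$ lie in
$[-R,R]^r$, and $z-Ty-Ww-c=s-t$ for all $y$ and $W$. So \eqref{eq:AB} gives
\begin{equation}\label{eq:avg}
\big|\tr(A(s)B(t))-M(s-t)\big|\le k^{C_4}\eps\qquad(s,t\in Q).
\end{equation}

\medskip\noindent
(3) \emph{Both averages are smooth.} Let $\hat\bA$ and $\hat\bB$ denote the
Fourier transforms in the last argument. With $K_\xi$ acting entrywise,
\[
\hat A(\xi)=\big(K_\xi\,\hat\bA(\cdot,w,\xi)\big)(T),\qquad
\hat B(\xi)=\big(K_\xi^*\,\hat\bB(T,\cdot,\xi)\big)(w).
\]
By Lemma \ref{lem:osc} and Plancherel's theorem, for each $w$ we have
\[
\int_{J^{r\times m}}\int|\xi|^m\|\hat A(\xi)\|_F^2\,d\xi\,dT
\le\int_{J^m}\int\|\bA(y,w,z)\|_F^2\,dz\,dy\le(2R)^r .
\]
In the same way, for each $T$,
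\[
\int_{J^m}\int|\xi|^m\|\hat B(\xi)\|_F^2\,d\xi\,dw\le(2R)^r\,\Gamma^2 .
\]
We can therefore fix one pair $(T,w)$ for which
\[
\int|\xi|^m\big(\|\hat A(\xi)\|_F^2+\Gamma^{-2}\|\hat B(\xi)\|_F^2\big)\,d\xi
\le E^2:=2(2R)^r .
\]
Replace $A$ and $B$ by the continuous representatives of Lemma
\ref{lem:taylor}. By continuity they are still psd, and the trace bounds and
\eqref{eq:avg} still hold.

\medskip\noindent
(4) \emph{Passing to polynomials.} Let $0<\delta\le1$ and
$\sigma:=C_2E\delta^{k+1/2}$. With the polynomials of Lemma \ref{lem:taylor},
put $\tilde A:=A_\delta+\sigma I$ and $\tilde B:=B_\delta+\sigma\Gamma I$. For
$s,t\in Q$,
\[
A(\delta s)\preceq\tilde A(s)\preceq A(\delta s)+2\sigma I,\qquad
B(\delta t)\preceq\tilde B(t)\preceq B(\delta t)+2\sigma\Gamma I .
\]
In particular $\tilde A$ and $\tilde B$ are psd on $Q$. The trace bounds and
$N\le\Gamma$ give
\[
0\le\tr(\tilde A(s)\tilde B(t))-\tr(A(\delta s)B(\delta t))
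\le4\sigma\Gamma+4(\sigma\Gamma)^2 .
\]
Apply Lemma \ref{lem:rigid} to $\delta^{-4}\tilde A$ and $\tilde B$. In view
of \eqref{eq:avg} and $M(\delta s-\delta t)=\delta^4M(s-t)$, we get
\begin{equation}\label{eq:key}
k^{-C_1}\delta^4\le k^{C_4}\eps+4\sigma\Gamma+4(\sigma\Gamma)^2 .
\end{equation}

There is a constant $C_5>0$ with $\sigma\Gamma\le k^{C_5}N\delta^{k+1/2}$.
Choose $\delta$ so that
\[
\delta^{\,k-7/2}=\big(16\,k^{C_1+C_5}N\big)^{-1}.
\]
Then $\sigma\Gamma\le k^{-C_1}\delta^4/16\le1$. So the last two terms of
\eqref{eq:key} add up to at most half of its left side. Hence
\[
\eps\ge\tfrac12k^{-C_1-C_4}\delta^4
=\tfrac12k^{-C_1-C_4}\big(16\,k^{C_1+C_5}N\big)^{-8/(2k-7)} .
\]
Since $8/(2k-7)\le8$, this proves the proposition.
\end{proof}

We now come to the main theorem.

\begin{thm}\label{thm:main}
There is an absolute constant $C>0$ such that, for all $d\ge4$ and $n\ge34$,
every semidefinite relaxation of \eqref{P} of size $N$ has error at least
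\[
n^{-C}\,N^{-16/(n-33)} .
\]
\end{thm}

\begin{proof}
Let $\eps$ be the error, which we may assume to be finite. Fix once and for
all a quartic form $M$ in $r=4$ variables that is not SOS and satisfies
$0\le M(z)\le\|z\|^4$. Write $x=(x',x_n)$. Let $u\in\mS^{n-2}$, and let
$U\in\mR^{4\times(n-1)}$ with $\|U\|_F=1$. If $d$ is even, put
\[
f_U:=M(Ux')\,\|x\|^{d-4},\qquad x(u):=(u,0),\qquad a:=1 .
\]
If $d$ is odd, put
\[
f_U:=x_n\big(M(Ux')-\|x'\|^4\big)\|x\|^{d-5},\qquad
x(u):=\frac{(2u,1)}{\sqrt5},\qquad a:=\frac{16}{25\sqrt5}.
\]
In the odd case $a$ is the maximum of $|x_n|\,\|x'\|^4$ on the sphere. Since
$0\le M(Ux')\le\|x'\|^4$, we have $\|f_U\|\le a$ in both cases. The minimum of
$f_U$ is $0$ in the even case and $-a$ in the odd case. It is attained at
$x(u)$ for any unit vector $u\in\ker U$. Thus
\begin{equation}\label{eq:embed}
f_U(x(u))-(f_U)_{\min}=a\,M(Uu).
\end{equation}

By Lemma \ref{lem:dual}, there are matrices $Y_U\in\cS^N_+$ with
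\[
\tr(X_{x(u)}Y_U)=f_U(x(u))-v(f_U)=a\,M(Uu)+(f_U)_{\min}-v(f_U).
\]
Here $0\le(f_U)_{\min}-v(f_U)\le a\eps$. So $X_{x(u)}$ and $a^{-1}Y_U$ satisfy
the hypothesis of Proposition \ref{prop:core} with $p=n-1$ and
$k=\lfloor(n-16)/4\rfloor\ge4$. Finally, $k\le n$ and $2k-7\ge(n-33)/2$.
\end{proof}

It follows that Lasserre's hierarchy has optimal size, up to a constant factor
in the exponent.

\begin{corollary}\label{cor:size}
Let $d\ge4$ and $n\ge34$. There is a constant $C_{n,d}$ such that, for
$0<\eps\le1$,
\[
(n^C\eps)^{-(n-33)/16}\ \le\ N_{n,d}(\eps)\ \le\ C_{n,d}\,\eps^{-n/4}.
\]
Moreover, if $n\ge d$ and $\eps\le n^{-2C}$, then
$\log N_{n,d}(\eps)=\Theta\big(n\log(1/\eps)\big)$, with constants that depend
only on $d$.
\end{corollary}

\begin{proof}
The lower bound restates Theorem \ref{thm:main}. For $\eps\le n^{-2C}$ it is
at least $\eps^{-(n-33)/32}$.

For even $d$, Proposition \ref{prop:upper}(ii) gives a relaxation of size
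$O(\eps^{-(n-1)/4})$. If $n\ge d$, part (i) gives one of size at most
$(C_d'/\eps)^{(n-1)/2}$, where $C_d'$ depends only on $d$.

For odd $d$, let $b$ be the maximum of $\beta^d(1-\beta^2)^{1/2}$ on $[0,1]$,
attained at $\beta$. The form $b^{-1}x_{n+1}f(x)$ on $\mS^n$ has the same
minimum and the same norm as $f$. For $x\in\mS^{n-1}$, its value at
$(\beta x,(1-\beta^2)^{1/2})$ is $f(x)$. Hence
$N_{n,d}(\eps)\le N_{n+1,d+1}(\eps)$, and the even case applies.
\end{proof}

By generic finite convergence \cite{Huang}, the proportion of objectives for
which Lasserre's relaxation is inexact tends to zero as the order grows. The
next corollary shows that no hierarchy makes this proportion decay faster than
polynomially in the size.

\begin{corollary}\label{cor:generic}
Let $d\ge4$, $n\ge34$ and $D:=\dim\mR[x]_{=d}$. Consider a semidefinite
relaxation of \eqref{P} of size $N$, and put
$\gamma:=\frac18n^{-C}N^{-16/(n-33)}$. If $f$ is uniformly distributed in the
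ball $\{\|f\|\le1\}$, then $f_{\min}-v(f)\ge\gamma$ with probability at least
$\gamma^D/2$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, there is $f_0$ with $\|f_0\|=1/2$ and
$(f_0)_{\min}-v(f_0)\ge2\gamma$. Let $\|g\|\le\gamma$. Since $v$ is an infimum
of linear functions, at least one of $v(f_0+g)$ and $v(f_0-g)$ is at most
$v(f_0)$. Also $(f_0\pm g)_{\min}\ge(f_0)_{\min}-\gamma$. So the gap is at
least $\gamma$ on at least half of the ball of radius $\gamma$ about $f_0$.
This ball lies in the unit ball and has relative volume $\gamma^D$.
\end{proof}

Proposition \ref{prop:core} also gives a quantitative form of Fawzi's theorem
\cite{Faw} in large dimension. Let $\mathrm{Sep}(n)$ be the set of separable
states on $\mC^n\otimes\mC^n$, that is, the convex hull of the matrices
$aa^*\otimes bb^*$ with $\|a\|=\|b\|=1$.

\begin{corollary}\label{cor:sep}
There is an absolute constant $C'$ with the following property. Let $n\ge39$,
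and let $K\supseteq\mathrm{Sep}(n)$ be a set of Hermitian matrices that is a
linear image of a spectrahedron of size $N$. If every point of $K$ is within
$\eps$ of $\mathrm{Sep}(n)$ in the trace norm, then
$\eps\ge n^{-C'}N^{-16/(n-38)}$.
\end{corollary}

\begin{proof}
For $a,b\in\mC^3$, with indices modulo $3$, let
\[
F(a,b):=\sum_i|a_ib_i|^2+2\sum_i|a_ib_{i+1}|^2
-2\sum_{i<j}\operatorname{Re}\big(a_ib_i\overline{a_jb_j}\big).
\]
Choi \cite{Choi} proved that the restriction of $F$ to real vectors is
nonnegative and is not a sum of squares of bilinear forms. It vanishes when
$a=0$ or $b=0$, so it is not SOS as a quartic in $r=6$ variables. Replacing
all entries of $a$ and $b$ by their moduli does not increase $F$. Hence
$F\ge0$ for complex vectors too.

After scaling, $F(a,b)=(a\otimes b)^*H(a\otimes b)$ for a Hermitian matrix $H$
of operator norm $1$. Let $M$ be the real restriction of $F$. For
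$U\in\mR^{6\times n}$ with $\|U\|_F=1$ and row blocks
$U_1,U_2\in\mR^{3\times n}$, put
\[
H_U:=(U_1\otimes U_2)^TH(U_1\otimes U_2).
\]
This matrix has operator norm at most $1$. The minimum of $\tr(H_U\varrho)$
over $\varrho\in\mathrm{Sep}(n)$ is $0$, so its infimum over $K$ lies in
$[-\eps,0]$. Its value at $\varrho=xx^T\otimes xx^T$, for $x\in\mS^{n-1}$, is
$M(Ux)$. Choose preimages $X(x)$ of these states in the spectrahedron,
semialgebraically in $x$, and apply Lemma \ref{lem:dual}. Then Proposition
\ref{prop:core} applies with $p=n$ and $k=\lfloor(n-21)/4\rfloor$.
\end{proof}

We end with the degrees $d\le3$. For $d\le2$ the first Lasserre relaxation is
exact. For $d=3$ a polynomial lower bound still holds, with $n$ replaced by a
quantity of order $\sqrt n$.

\begin{corollary}\label{cor:cubic}
There is an absolute constant $C''$ with the following property. Let $d=3$,
$p\ge33$ and $n\ge p(p+3)/2$. Then every semidefinite relaxation of \eqref{P}
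of size $N$ has error at least $p^{-C''}N^{-16/(p-32)}$.
\end{corollary}

\begin{proof}
Since the SOS cone is closed, there is a positive definite quartic form $M$ in
four variables that is not SOS. Put $H(z):=\nabla^2M(z)/12$, so that
$z^TH(z)z=M(z)$. After multiplying $M$ by a small positive constant, we have
$\|H(z)\|_F^2\le M(z)$ for all $z$.

Identify a subspace of $\mR^n$ isometrically with the space of pairs
$(x,Z)\in\mR^p\times\cS^p$, where $\cS^p$ carries the Frobenius norm. For
$U\in\mR^{4\times p}$ with $\|U\|_F=1$, define
\[
V(x):=xx^T-U^TH(Ux)U,\qquad f_U:=-\tr\big(ZV(x)\big).
\]
Then $f_U$ is a cubic form on $\mR^n$, and
\[
\|V(x)\|_F^2\le\|x\|^4-2M(Ux)+\|H(Ux)\|_F^2\le\|x\|^4 .
\]
So $|f_U|\le\|Z\|_F\|x\|^2\le a:=2/(3\sqrt3)$ on the sphere. For
$u\in\mS^{p-1}$, the value of $f_U$ at the unit vector
$(\sqrt2\,u,\ uu^T)/\sqrt3$ is $a(M(Uu)-1)$. Hence $(f_U)_{\min}=-a$, and
\eqref{eq:embed} holds at these points. We conclude as in the proof of Theorem
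\ref{thm:main}, with $k=\lfloor(p-15)/4\rfloor$.
\end{proof}

\end{document}
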